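# A Short Convergence Proof for Feasible Descent Algorithms for Mixed Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferris, Kanzow and Munson globalized an arbitrary feasible, locally superlinear method for continuously differentiable mixed complementarity problems by means of projected gradient steps on a Fischer-Burmeister merit function. We give a short, self-contained proof of their convergence theory: (a) the algorithm is well-defined and its accumulation points are stationary, (b) a stationary point is a solution if the free block of the Jacobian is nonsingular and its Schur complement is a $P_0$-matrix, and (c) if an accumulation point is a strongly regular solution, then the iterates converge to it Q-superlinearly. The proof uses only calculus and determinants. In (c), it suffices that the solution be isolated for the linearized problem and that the underlying method be superlinear there.

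**Key words.** Mixed complementarity problems – feasible descent methods – error bounds – global convergence – superlinear convergence

## 1. Introduction

Newton-type methods for complementarity problems are fast near a regular solution, but elsewhere their subproblems may be unsolvable. Ferris, Kanzow and Munson [8] proposed a general remedy. A Newton-type step is kept if it reduces a smooth merit function by a fixed factor, and is replaced by a projected gradient step if it does not. Their main result is that this scheme converges globally to stationary points and retains the fast local rate at strongly regular solutions.

The proof in [8] is long because it passes through the generalized Jacobian of a nonsmooth residual. This set is estimated for four types of bounds, and its elements are shown to be nonsingular by means of a matrix characterization of strong regularity. The proof then invokes a theorem on the gradient projection method, a lemma of Moré and Sorensen, and a result on Lipschitz equations. The condition for stationary points to be solutions is obtained by reduction to a separate theorem on unconstrained stationary points.

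Error bounds are a known alternative to nonsingularity conditions. Tseng [13] compared the Fischer-Burmeister function with the minimum function, and Bonnans [3] introduced semistability, which amounts to an error bound; see [10] for the relations among such conditions. Closest to our local analysis is the work of Daryina, Izmailov and Solodov [5,6], who use error bounds to analyze and globalize an active-set Newton method. A feasible variant appears in [4]. We take over the error bound idea and claim no novelty for it.

Our aim is to shorten the entire argument, including the parts that are usually quoted. The guiding observation is that the algorithm visits only feasible points. At such a point, each component of the residual either vanishes or is smooth with partial derivatives of known sign. This gives one gradient formula for all types of bounds, and the stationary point theorem reduces to one determinant. Global convergence follows from examining a single trial stepsize. Convergence of the whole sequence and its rate follow from a single induction.

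To state the problem, let $I:=\{1,\dots,n\}$ and $-\infty\le l_i<u_i\le\infty$ for $i\in I$. Throughout, $F$ is continuously differentiable on an open set containing the box $[l,u]\subseteq\mathbb R^n$, with values in $\mathbb R^n$. The mixed complementarity problem (MCP) asks for a point $x\in[l,u]$ such that, for all $i\in I$,

$$F_i(x)>0\ \Longrightarrow\ x_i=l_i,\qquad F_i(x)<0\ \Longrightarrow\ x_i=u_i .$$

Section 2 introduces the residual and proves the error bound. Section 3 treats the merit function and its stationary points, and Section 4 proves global and local convergence. Our Theorems 1, 2 and 3 contain Theorems 3, 4 and 5 of [8], respectively. Theorems 1 and 2 of [8], which serve there as tools, are neither needed nor reproved. References in Sections 2–4 give credit only; no proof depends on them.

Concerning notation, $\|\cdot\|$ is the Euclidean norm, $e_i$ is the $i$th unit vector, and $[z]_+$ is the projection of $z$ onto $[l,u]$. The Jacobian of $F$ is $F'(x)$, and $\nabla F(x):=F'(x)^T$. The set of free indices is $I_f:=\{i\mid l_i=-\infty,\ u_i=\infty\}$, abbreviated to $f$ in subscripts. A $P_0$-matrix is one whose principal minors are nonnegative. Empty determinants equal 1.

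## 2. Equation Reformulation and Error Bound

The solutions of the MCP are the zeros of the natural residual $r(x):=x-[x-F(x)]_+$, whose components are

$$r_i(x)=\min\{x_i-l_i,\ \max\{x_i-u_i,\ F_i(x)\}\}. \tag{1}$$

The algorithm uses a different residual, built from the Fischer-Burmeister function

$$\phi(a,b):=\sqrt{a^2+b^2}-a-b .$$

We set $\phi(\infty,b):=-b$, which is the limit noted in [8, Lemma 1]. The four cases in the definition of Billups' operator [2,8] then become one:

$$\Phi_i(x):=\phi(x_i-l_i,\ w_i(x)),\qquad w_i(x):=\phi(u_i-x_i,\ -F_i(x)). \tag{2}$$

As a composition of locally Lipschitzian maps, $\Phi$ is locally Lipschitzian.

At feasible points the first argument of $\phi$ is always nonnegative. We need two facts about this case, the first of which is a form of Tseng's estimate [13].

**Lemma 1.** *Let $a\in[0,\infty]$ and $b\in\mathbb R$.*

*(a) $\phi(a,b)=-\kappa\min\{a,b\}$ for some $\kappa\ge1/2$.*

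*(b) If $a<\infty$ and $\phi(a,b)\neq0$, then $\phi$ is continuously differentiable near $(a,b)$, and both partial derivatives at $(a,b)$ are negative.*

*Proof.* The cases $a=\infty$ and $a=b=0$ are trivial. Otherwise let $h:=\sqrt{a^2+b^2}>0$, $m:=\min\{a,b\}$ and $m':=\max\{a,b\}\ge0$. Then

$$\phi(a,b)=(h-m')-m=-\Big(1-\frac{m}{h+m'}\Big)m ,$$

and (a) follows from $2m\le h+m'$. The partial derivatives are $a/h-1$ and $b/h-1$. They are negative unless $a=h$ or $b=h$, and either equality forces $m=0$, hence $\phi(a,b)=0$. □

**Proposition 1.** *For $x\in[l,u]$ and $i\in I$, we have $\Phi_i(x)=-\lambda_i r_i(x)$ with some $\lambda_i\ge1/4$. In particular, $x$ solves the MCP if and only if $\Phi(x)=0$.*

*Proof.* Put $a:=x_i-l_i\ge0$ and $b:=\max\{x_i-u_i,F_i(x)\}$, so that $r_i(x)=\min\{a,b\}$. Two applications of Lemma 1 (a) give $w_i(x)=\kappa' b$ and $\Phi_i(x)=-\kappa\min\{a,\kappa' b\}$ with $\kappa,\kappa'\ge1/2$. Since $a\ge0$, the number $\min\{a,\kappa' b\}$ has the same sign as $\min\{a,b\}$ and at least half its absolute value. □

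Now let $x^*$ be a solution. Its *linearization* is the MCP on $[l,u]$ with the function

$$x\mapsto F(x^*)+F'(x^*)(x-x^*).$$

Following Robinson [12], $x^*$ is *strongly regular* if there is a neighbourhood of $x^*$ in which the linearization, with any sufficiently small vector $q$ added to this function, has exactly one solution, and this solution is Lipschitzian in $q$. We use only the case $q=0$. Call $x^*$ *semistable* if it is an isolated solution of its linearization (the term comes from [3]). Thus every strongly regular solution is semistable.

The following error bound is known; see [5,10]. It has a direct proof by homogeneity.

**Proposition 2.** *If $x^*$ is a semistable solution, then there are $c,\delta>0$ such that*

$$c\|x-x^*\|\le\|\Phi(x)\|\qquad\text{for all }x\in[l,u]\text{ with }\|x-x^*\|\le\delta. \tag{3}$$

*Proof.* Let $M:=F'(x^*)$ and $y^*:=x^*-F(x^*)$, so that $x^*=[y^*]_+$. The natural residual of the linearization at $x^*+d$ is

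$$\rho(d):=d-\big([y^*+d-Md]_+-[y^*]_+\big).$$

The projection onto $[l_i,u_i]$ is affine on a short interval on each side of $y_i^*$. Hence, for small $\varepsilon>0$, we have $\rho(td)=t\rho(d)$ whenever $\|d\|=\varepsilon$ and $0\le t\le1$. By semistability, $\rho$ has no zero on the sphere $\|d\|=\varepsilon$ if $\varepsilon$ is small enough. The sphere is compact, so there is a $\mu>0$ with $\|\rho(d)\|\ge\mu\|d\|$ for $\|d\|\le\varepsilon$. Since the projection is nonexpansive,

$$\|r(x^*+d)-\rho(d)\|\le\|F(x^*+d)-F(x^*)-Md\|=o(\|d\|).$$

Therefore $\|r(x)\|\ge\frac{\mu}{2}\|x-x^*\|$ near $x^*$, and Proposition 1 gives (3) with $c=\mu/8$. □

## 3. The Merit Function and Its Stationary Points

We turn to the problem

$$\min\ \Psi(x):=\tfrac12\|\Phi(x)\|^2\quad\text{s.t.}\quad x\in[l,u]. \tag{4}$$

The smoothness of $\Psi$ is known [7,8]. The next result recovers it on $[l,u]$ and records all that we need about the gradient.

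**Proposition 3.** *The function $\Psi$ is differentiable at every point of $[l,u]$, and $\nabla\Psi$ is continuous on $[l,u]$. For each $x\in[l,u]$,*

$$\nabla\Psi(x)=(D+\nabla F(x))\,v, \tag{5}$$

*where $v_i$ has the same sign (positive, negative or zero) as $r_i(x)$, and $D$ is diagonal with $D_{ii}=0$ for $i\in I_f$ and $D_{ii}>0$ for $i\notin I_f$.*

*Proof.* We show that $\frac12\Phi_i^2$ has a gradient of the form $v_i(D_{ii}e_i+\nabla F_i(x))$. Summation over $i$ then gives (5).

Suppose $\Phi_i(x)\ne0$. Then $w_i(x)\neq0$ too, because $\phi(a,0)=0$ for $a\in[0,\infty]$. By Lemma 1 (b), $\Phi_i$ is continuously differentiable near $x$. Let $(-p,-q)$ and $(-p',-q')$ be the partial derivatives of the outer and the inner $\phi$ in (2), read as $(0,-1)$ when the first argument is infinite. The chain rule gives

$$\nabla\Phi_i(x)=-(p+qp')e_i-qq'\,\nabla F_i(x).$$

Here $q,q'>0$ and $p,p'\ge0$, with $p=p'=0$ exactly when $i\in I_f$. So we may take $D_{ii}:=(p+qp')/(qq')$ and $v_i:=-qq'\Phi_i(x)$, which has the sign of $r_i(x)$ by Proposition 1.

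Suppose $\Phi_i(x)=0$, and let $L$ be a Lipschitz constant of $\Phi_i$ near $x$. Then $\Phi_i(y)^2\le L^2\|y-x\|^2$ near $x$, so the gradient of $\frac12\Phi_i^2$ at $x$ is zero. We take $v_i:=0$ and any admissible $D_{ii}$. At nearby feasible points $y$, this gradient has norm at most $L|\Phi_i(y)|$, which proves its continuity at $x$. □

A point $x\in[l,u]$ is *stationary* for (4) if $g:=\nabla\Psi(x)$ satisfies, for all $i\in I$,

$$g_i>0\ \Longrightarrow\ x_i=l_i,\qquad g_i<0\ \Longrightarrow\ x_i=u_i. \tag{6}$$

Every solution of the MCP minimizes $\Psi$ and is therefore stationary. The following converse is [8, Theorem 3]; the case of the nonnegative orthant is due to Fischer [9]. As in those papers, the argument rests on comparing signs.

**Theorem 1.** *Let $x^*$ be a stationary point of (4), and put $N:=\nabla F(x^*)$. If $N_{ff}$ is nonsingular and the Schur complement $S:=N/N_{ff}$ is a $P_0$-matrix, then $x^*$ solves the MCP.*

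*Proof.* Write $g:=\nabla\Psi(x^*)=(D+N)v$ as in (5). By (1), $x_i^*=l_i$ implies $v_i\le0$, and $x_i^*=u_i$ implies $v_i\ge0$. Hence (6) gives $g_iv_i\le0$ for all $i$, and $g_f=0$.

Let $J:=\{i\notin I_f\mid v_i\ne0\}$, and let $E$ be the diagonal matrix with entries $E_{ii}:=D_{ii}-g_i/v_i>0$ for $i\in J$. Since $v$ vanishes outside $I_f\cup J$, the rows of $(D+N)v=g$ indexed by $I_f\cup J$ read

$$\begin{pmatrix}N_{ff}&N_{fJ}\\ N_{Jf}&N_{JJ}+E\end{pmatrix}\begin{pmatrix}v_f\\ v_J\end{pmatrix}=0 .$$

The determinant of this system is $\det N_{ff}\cdot\det(S_{JJ}+E)$. It is nonzero, because

$$\det(S_{JJ}+E)=\sum_{T\subseteq J}\det S_{TT}\prod_{i\in J\setminus T}E_{ii}\ \ge\ \prod_{i\in J}E_{ii}>0 .$$

Thus $v=0$, and so $r(x^*)=0$. □

## 4. The Algorithm and Its Convergence

The framework of [8] is built around a local method, called Algorithm A. At a point $x\in[l,u]$, this method either fails or returns a direction $d$ with $x+d\in[l,u]$. We say that it is *superlinear at $x^*$* if, along every feasible sequence $x^k\to x^*$, it returns directions $d^k$ for all large $k$, and

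$$\|x^k+d^k-x^*\|=o(\|x^k-x^*\|). \tag{7}$$

In [8], Algorithm A is assumed to be superlinear at every strongly regular solution.

For $x\in[l,u]$ and $t\ge0$, define

$$x(t):=[x-t\nabla\Psi(x)]_+,\qquad \Delta(x,t):=\nabla\Psi(x)^T(x-x(t)).$$

**Algorithm 1** *(Ferris, Kanzow and Munson [8])*

*(S.0) Fix $x^0\in[l,u]$, $s>0$ and $\beta,\gamma,\sigma\in(0,1)$. For $k=0,1,\dots$, carry out the following steps.*

*(S.1) Stop if $x^k$ is stationary for (4).*

*(S.2) If Algorithm A returns a direction $d^k$ at $x^k$ with $\Psi(x^k+d^k)\le\gamma\Psi(x^k)$, put $x^{k+1}:=x^k+d^k$.*

*(S.3) Otherwise put $x^{k+1}:=x^k(t_k)$, where $t_k$ is the largest $t\in\{s,s\beta,s\beta^2,\dots\}$ for which $x=x^k$ satisfies*

$$\Psi(x)-\Psi(x(t))\ge\sigma\Delta(x,t). \tag{8}$$

As in [8], statements about accumulation points refer to runs that do not stop.

For global convergence we use Polak's principle [11] that a descent method cannot accumulate at a point near which it makes uniform progress. On a box, such progress is easy to verify: a stepsize that passes (8) strictly at one point also passes it nearby, and a longer accepted step can only increase $\Delta$.

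**Lemma 2.** *Let $\bar x\in[l,u]$ be nonstationary. Then there is an $\eta>0$ such that, from every feasible $x$ near $\bar x$, the step in (S.3) exists and reduces $\Psi$ by at least $\eta$.*

*Proof.* With $g=\nabla\Psi(x)$, we have $\Delta(x,t)=\sum_i g_i(x_i-x_i(t))$. Each summand is nonnegative and nondecreasing in $t$, since the projection onto an interval is monotone. At $\bar x$, some index violates (6), and its summand equals $tg_i^2>0$ for small $t>0$. As $\|\bar x(t)-\bar x\|\le t\|\nabla\Psi(\bar x)\|$, it follows that

$$\Psi(\bar x)-\Psi(\bar x(t))-\sigma\Delta(\bar x,t)=(1-\sigma)\Delta(\bar x,t)+o(t)>0$$

for all small $t>0$. Fix such a value $\tau$ of the form $s\beta^\ell$, and put $\eta:=\sigma\Delta(\bar x,\tau)/2>0$.

By continuity, every feasible $x$ near $\bar x$ satisfies both (8) with $t=\tau$ and $\sigma\Delta(x,\tau)\ge\eta$. So the stepsize $t$ selected at $x$ exists and is at least $\tau$. The resulting decrease is at least $\sigma\Delta(x,t)\ge\sigma\Delta(x,\tau)\ge\eta$. □

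**Theorem 2.** *Algorithm 1 is well-defined, its iterates lie in $[l,u]$, and $\{\Psi(x^k)\}$ is decreasing. Every accumulation point of $\{x^k\}$ is stationary for (4).*

*Proof.* The first sentence follows from the form of the steps and Lemma 2 with $\bar x=x^k$. Suppose that an accumulation point $x^*$ is not stationary. Then $\Psi(x^k)\ge\Psi(x^*)>0$ for all $k$. By (S.2) and Lemma 2 with $\bar x=x^*$, every iteration that starts near $x^*$ reduces $\Psi$ by at least

$$\min\{(1-\gamma)\Psi(x^*),\ \eta\}>0 .$$

There are infinitely many such iterations, which contradicts $\Psi\ge0$. □

We come to the main local result. The idea is to consider all iterates in the ball on which the error bound holds, and to show that the algorithm eventually cannot leave this ball.

**Theorem 3.** *Let $x^*$ be an accumulation point of a sequence $\{x^k\}$ generated by Algorithm 1. Assume that $x^*$ is a strongly regular solution, or merely a semistable one, and that Algorithm A is superlinear at $x^*$. Then $x^{k+1}=x^k+d^k$ for all large $k$, and the whole sequence converges Q-superlinearly to $x^*$.*

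*Proof.* Take $c$ and $\delta$ from Proposition 2. The set

$$K:=\{k\mid\|x^k-x^*\|\le\delta\}$$

is infinite. By monotonicity, $\Psi(x^k)\to\Psi(x^*)=0$, so (3) shows that $x^k\to x^*$ along $K$. Hence $d^k$ exists for large $k\in K$, and (7) holds along $K$. If $L$ is a Lipschitz constant of $\Phi$ near $x^*$, then (7) and (3) give, along $K$,

$$\|\Phi(x^k+d^k)\|\le L\|x^k+d^k-x^*\|=o(\|x^k-x^*\|)=o(\|\Phi(x^k)\|).$$

Thus, for every large $k\in K$, the test in (S.2) succeeds and $x^{k+1}=x^k+d^k$. By (7), also $\|x^{k+1}-x^*\|\le\|x^k-x^*\|$, so that $k+1\in K$. By induction, $K$ contains all large $k$. Therefore $x^k\to x^*$, and (7) is the asserted rate. □

Since eventually only steps of Algorithm A are taken, a Q-quadratic rate of that method at $x^*$ is inherited as well.

## 5. Final Remarks

In the global analysis, Lemma 2 replaces the adaptation of [1, Proposition 2.3.3] used in [8]. It needs neither a mean value argument nor a separate treatment of stepsizes tending to zero. In the local analysis, the index set $K$ makes it unnecessary to prove first that $x^*$ is an isolated accumulation point and that successive differences tend to zero.

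Theorem 3 also applies where the generalized Jacobian argument cannot. Let $n=1$, $[l,u]=[0,\infty)$ and $F(x)=-x$. The problem is its own linearization and has the unique solution $x^*=0$, which is therefore semistable. However, $\Phi(x)=\sqrt2\,|x|$, so the generalized Jacobian of $\Phi$ at $x^*$ contains zero. At such solutions, the superlinearity of Algorithm A remains an assumption to be checked for the method at hand.
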